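\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thm-restate}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\err}{\mathrm{err}^{\mathrm{NCC}}_m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Why Does Recoverability Control Few-Shot Error?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-supervised representation is often evaluated by nearest-centroid classification from a few labeled examples. For centered and whitened features in $\R^r$, Luthra, Bryant, Zhu, and Galanti bound the $m$-shot error on a balanced binary task by $1-B+\frac{r-B}{m}+\frac{1-B}{1-B+2mB}$, where $B\in[0,1]$ measures the recoverability of the task. We give a short, self-contained proof of this theorem. We rescale the classifier's score, bound each mistake by the squared loss, and compute the variance of a sample mean. This replaces both applications of Cantelli's inequality in the original proof and removes its exceptional event. Under the same assumptions, the argument gives the stronger bound $1-B+\frac{1+B}{2}\cdot\frac{r-B}{m}$.
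\end{abstract}

\section{Introduction}

Self-supervised learning (SSL) aims to produce features from which new tasks can be learned with few labels. Some methods prevent collapse by whitening these features~\citep{ermolov2021}. For whitened features, \citet{luthra2026tasks} show that much of the downstream behavior of a binary task is governed by one number, its \emph{captured posterior energy} $B$. Their main guarantee bounds the few-shot error of the nearest-class-centroid (NCC) rule in terms of $B$, the feature dimension $r$, and the number $m$ of examples per class.

The leading term of that guarantee, $1-B$, is also the squared loss of the best linear probe. The existing proof, however, works with tail bounds for the margin, and pays separately for support sets whose estimated class axis points the wrong way. This raises a question:

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!10!black,arc=1pt]
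\centering
\textbf{\em Can the few-shot guarantee be read directly from the squared loss?}
\end{tcolorbox}

It can, because we are free to choose the scale of the NCC score. On a mistake, every nonnegative multiple of the score has squared loss at least one. We choose the multiple whose weight vector is closest to that of the best probe.

We make two contributions. {\bf (i)} We prove the few-shot theorem of \citet[Sec.~3.2.3]{luthra2026tasks}, in full generality, by averaging one inequality that holds for every support set. {\bf (ii)} The same proof removes the last term of their bound and multiplies the other finite-sample term by $(1+B)/2\le1$. The complete argument is in App.~\ref{app:main} and invokes no result from earlier work.

\subsection{Related Work}

Our argument brings a standard tool from classification theory to a recent analysis of few-shot transfer.

{\bf Feature geometry and few-shot bounds.\enspace}
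\citet{galanti2022} control few-shot error through class-distance-normalized variance (CDNV). \citet{luthra2025} introduce its directional version, and \citet{luthra2026directional} sharpen the resulting bounds using fourth moments. These results allow several classes and unwhitened features, and the directional bounds are stated for $m\ge10$. The closest work is \citet{luthra2026tasks}, which contains the only earlier proof of the theorem that we know. From it we take the description of NCC by a midpoint and a half-difference, the second moments of these two vectors, and the idea of projecting the true class axis onto the estimated one. The expansion of the squared loss also appears there, where it serves to identify the population probe. Our change is to apply that loss to the empirical classifier and to project onto a ray instead of a line.

{\bf Surrogate losses and moment bounds.\enspace}
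Bounding classification error by squared loss is classical~\citep{zhang2004,bartlett2006}, and \citet{haochen2021} use it for linear probes on spectral SSL features. The textbook proof of Cantelli's inequality likewise bounds an indicator by a square with a free parameter. Moment bounds of this type underlie worst-case analyses of linear classifiers~\citep{lanckriet2001,honorio2014}. We claim no novelty for these devices.

\section{Problem Setup}
\label{sec:setup}

We use the downstream model of \citet{luthra2026tasks}. The way the representation was trained plays no role. Vector norms are Euclidean.

\subsection{Whitened Features and Recoverability}

Let $(X,Y)$ be an input in $\mathcal X$ with a label that is uniform on $\{\pm1\}$. For a representation $F:\mathcal X\to\R^r$, write $Z:=F(X)$. We call $F$ \emph{centered and whitened} if $\E[Z]=0$ and $\E[ZZ^\top]=I_r$.

The captured posterior energy $B=B(F)$ is the squared $L^2$ norm of the projection of $\eta(X):=\E[Y\mid X]$ onto the span of $Z_1,\dots,Z_r$. For centered and whitened $F$, set $w:=\E[YZ]$. The $Z_j$ are orthonormal and $\E[\eta(X)Z_j]=w_j$, which gives the first of the identities
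\begin{equation}
\label{eq:basic}
B=\|w\|^2,
\qquad
\E[Z\mid Y=s]=\E[(1+sY)Z]=sw
\quad (s=\pm1).
\end{equation}
The second holds because $1+sY=2\cdot\mathbf 1\{Y=s\}$.

The directional CDNV is the sum of the two class variances along the line through the class means, divided by the squared distance between the means. With $u:=w/\|w\|$, this is $\tilde V_F:=\frac1{4B}\sum_{s=\pm1}\Var(\ip uZ\mid Y=s)$. It is taken to be $+\infty$ if $B=0$.

\subsection{Few-Shot Classification}

A support set $S_m$ consists of independent inputs $X_{s,i}\sim P(\cdot\mid Y=s)$, for $s=\pm1$ and $1\le i\le m$. The rule $g_{S_m}$ assigns a feature vector to the class with the nearer centroid $\hat\mu_s:=\frac1m\sum_iF(X_{s,i})$, breaking ties arbitrarily. For a test pair $(X,Y)$ independent of $S_m$, the expected error is
\[
\err(F):=\E\big[\Prob(g_{S_m}(Z)\ne Y\mid S_m)\big].
\]

\section{Few-Shot Transfer via Squared Loss}

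\subsection{The Guarantee and Its Consequences}

\begin{restatable}[Few-shot NCC bound]{theorem}{mainbound}
\label{thm:main}
For every balanced binary task, every centered and whitened $F:\mathcal X\to\R^r$, and every $m\ge1$, we have $B\le1$ and
\[
\err(F)~\le~1-B+\frac{1+B}{2}\cdot\frac{r-B}{m}.
\]
\end{restatable}

The bound is a sum of three costs. The best linear probe has loss $1-B$. Estimating the normal of the decision boundary adds at most $(r-B)/(2m)$, and estimating its location adds at most $B(r-B)/(2m)$. The theorem of \citet{luthra2026tasks} follows in both of its stated forms.

\begin{restatable}[The bound of Luthra, Bryant, Zhu, and Galanti]{corollary}{originalbound}
\label{cor:original}
In the setting of Thm.~\ref{thm:main},
\[
\err(F)\le 1-B+\frac{r-B}{m}+\frac{1-B}{1-B+2mB}
=\frac{2\tilde V_F}{1+2\tilde V_F}
+\frac{(r-1)+2r\tilde V_F}{m(1+2\tilde V_F)}
+\frac{\tilde V_F}{\tilde V_F+m}.
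\]
For $B=0$, the last expression denotes its limit as $\tilde V_F\to\infty$.
\end{restatable}

Thm.~\ref{thm:main} is strictly stronger than Cor.~\ref{cor:original} whenever $B<1$, and the two agree at $B=1$.

\subsection{Why One Rescaling Suffices}

Write the empirical centroids as $\hat\mu_\pm=c\pm\hat w$, so that NCC takes the sign of $\ip{\hat w}{Z-c}$. For any $v$ on the ray $\{t\hat w:t\ge0\}$, its error is at most the squared loss of the score $\ip v{Z-c}$, which equals
\[
1-B+\|v-w\|^2+\ip vc^2.
\]
The obvious choice $v=\hat w$ leaves a term of degree four in the support features, and whitening does not control fourth moments. We instead take the point of the ray nearest to $w$. It is at least as close to $w$ as $\hat w$ is, and it is no longer than $w$. Hence, for \emph{every} support set,
\begin{equation}
\label{eq:pointwise}
\Prob(g_{S_m}(Z)\ne Y\mid S_m)~\le~1-B+\|\hat w-w\|^2+B\|c\|^2.
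\end{equation}
Averaging \eqref{eq:pointwise} gives Thm.~\ref{thm:main}.

For comparison, the original proof computes the conditional mean and variance of the margin and applies Cantelli's inequality on the event $\ip{\hat w}w>0$. It then linearizes the resulting random ratio. A further variance computation and a second use of Cantelli's inequality control the complementary event, producing the last term of Cor.~\ref{cor:original}. None of these steps is needed here. When the estimated axis points the wrong way, the nearest point of the ray is $v=0$, and the term $\|\hat w-w\|^2$ already pays for the failure.

\begin{remark}[Unwhitened features]
Suppose that $F$ is centered, with covariance $\Sigma\preceq\lambda I_r$ for some $\lambda>0$, and let $b:=\|\E[YF(X)]\|^2/\lambda$. Replacing $F$ by $F/\sqrt\lambda$ does not change NCC. The proof of Thm.~\ref{thm:main} then applies with $b$ in place of $B$, with $\Tr(\Sigma)/\lambda$ in place of $r$, and with ``$\le$'' in place of the first equality in \eqref{eq:loss}. It gives $\err(F)\le1-b+(1+b)(\Tr(\Sigma)/\lambda-b)/(2m)$.
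\end{remark}

\section{Discussion and Limitations}

Recoverability controls few-shot error because, under whitening, the rescaled NCC score estimates the least-squares probe. Our simplification concerns this few-shot theorem. The other theorem of \citet{luthra2026tasks}, on multitask geometry, already has a short proof, which App.~\ref{app:multi} records for completeness. Their spectral formula for $B$ at the SSL optimum is a separate result and can be substituted into Thm.~\ref{thm:main} as it stands. Like the original guarantee, ours treats balanced binary tasks and population moments. We do not claim that the coefficient of $1/m$ is optimal.

\section*{AI use statement}

An AI system (Claude) developed the argument and wrote this paper.

\section*{Reproducibility statement}

The paper has no experiments. All assumptions are in Sec.~\ref{sec:setup} and the statements, and the proofs follow the references.

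\appendix

\section{Proofs}
\label{app:main}

\mainbound*

\begin{proof}
Fix $v,c\in\R^r$. Since $Y-\ip vZ$ has mean zero and $\E[ZZ^\top]=I_r$,
\begin{equation}
\label{eq:loss}
\E\big[(Y-\ip v{Z-c})^2\big]
=1-2\ip vw+\|v\|^2+\ip vc^2
=1-B+\|v-w\|^2+\ip vc^2.
\end{equation}
Taking $v=w$ and $c=0$ shows that $B\le1$.

{\bf A fixed support set.\enspace}
Write $\hat\mu_\pm=c\pm\hat w$, and let $v$ be the point of $\{t\hat w:t\ge0\}$ nearest to $w$. Then $\|v-w\|\le\|\hat w-w\|$. Also $\|v\|^2\le B$, because $v$ is either $0$ or an orthogonal projection of $w$.

A mistake implies $4Y\ip{\hat w}{Z-c}=\|Z-\hat\mu_{-Y}\|^2-\|Z-\hat\mu_Y\|^2\le0$. Hence it implies $Y\ip v{Z-c}\le0$, and so $(Y-\ip v{Z-c})^2\ge1$. The test pair is independent of $S_m$, so \eqref{eq:loss} and Cauchy--Schwarz give
\[
\Prob(g_{S_m}(Z)\ne Y\mid S_m)\le1-B+\|\hat w-w\|^2+B\|c\|^2.
\]

{\bf Averaging over support sets.\enspace}
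By \eqref{eq:basic}, the independent vectors $\xi_{s,i}:=F(X_{s,i})-sw$ have mean zero. Since $\hat w-w=\frac1{2m}\sum_{s,i}s\,\xi_{s,i}$ and $c=\frac1{2m}\sum_{s,i}\xi_{s,i}$,
\[
\E\|\hat w-w\|^2=\E\|c\|^2
=\frac1{4m^2}\sum_{s,i}\E\|\xi_{s,i}\|^2
=\frac{\E\|Z-Yw\|^2}{2m}
=\frac{r-B}{2m}.
\]
Taking expectations in the preceding inequality proves the theorem.
\end{proof}

\originalbound*

\begin{proof}
The inequality follows from Thm.~\ref{thm:main} because $0\le B\le1$. If $B>0$, then by \eqref{eq:basic} the class means of $\ip uZ$ are $\pm\sqrt B$, and by whitening its two conditional second moments sum to $2$. Thus $\tilde V_F=(2-2B)/(4B)$. Substituting $B=1/(1+2\tilde V_F)$ gives the equality term by term. If $B=0$, both expressions equal $2+r/m$.
\end{proof}

\section{Multitask Geometry}
\label{app:multi}

This appendix condenses the proof of the multitask theorem of \citet[Sec.~3.2.4]{luthra2026tasks}. The ideas are theirs, and nothing above depends on it.

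Let $F$ be centered and whitened, and let $Y_1,\dots,Y_k$ be balanced binary labels with any joint law. Define $\eta_t$, $w_t$, $u_t$, and $B_t$ for the label $Y_t$ as in Sec.~\ref{sec:setup}. Put $\delta_t:=\|\eta_t\|_{L^2}^2-B_t$ and $\varepsilon_t:=1-\|\eta_t\|_{L^2}^2$.

\begin{theorem}[Luthra, Bryant, Zhu, and Galanti]
If every $B_t$ is positive, then for $i\ne j$,
\[
|\ip{u_i}{u_j}|\le
\frac{|\E[Y_iY_j]|+\sqrt{\varepsilon_i\varepsilon_j}+\sqrt{\delta_i\delta_j}}{\sqrt{B_iB_j}}.
\]
In addition,
\[
\E\sum_{t=1}^k\Big(\E[\ip{u_t}Z\mid Y_1,\dots,Y_k]-\sqrt{B_t}\,Y_t\Big)^2\le\sum_{t=1}^k(1-B_t).
\]
\end{theorem}

\begin{proof}
Decompose $Y_t=\ip{w_t}Z+(\eta_t(X)-\ip{w_t}Z)+(Y_t-\eta_t(X))$. The summands lie in three mutually orthogonal subspaces of $L^2$: the span of the features, the functions of $X$ orthogonal to that span, and the variables orthogonal to all functions of $X$. Their squared norms are $B_t$, $\delta_t$, and $\varepsilon_t$. Cauchy--Schwarz in the last two subspaces gives
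$|\E[Y_iY_j]-\ip{w_i}{w_j}|\le\sqrt{\delta_i\delta_j}+\sqrt{\varepsilon_i\varepsilon_j}$,
and the first claim follows from $w_t=\sqrt{B_t}\,u_t$. For the second, expanding the square gives $\E[(\ip{u_t}Z-\sqrt{B_t}\,Y_t)^2]=1-B_t$. Apply Jensen's inequality conditionally on $Y_1,\dots,Y_k$ and sum over $t$.
\end{proof}

\end{document}
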